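\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}_n}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{setting}{Setting}
\renewcommand{\thesetting}{\Alph{setting}}

\begin{document}

\begin{center}
{\LARGE\textbf{Piecewise constant hazard estimation}}\\[0.25cm]
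{\LARGE\textbf{under unobserved heterogeneity}}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent The hazard of a population changes over time because individual risk changes and because frail individuals fail first. Without covariates, these two effects cannot in general be separated. We determine how well they can be separated when the individual hazard is piecewise constant. The baseline hazard has at most $K$ unknown change points, with no condition on their spacing and no lower bound on the jump sizes. The frailty has an unspecified distribution with finite mean. For every $K$, we find the minimax order of the squared error with which the baseline can be estimated, up to scale and with high probability. The order is $\log n\log\log n/n$ for fixed $K$, and $K^3/n$ for $K\asymp n^a$ with $0<a<1/3$. Uniformly consistent estimation is possible if and only if $K^3=o(n\log n)$. A single estimator attains these rates without knowing $K$ and does not overestimate the number of change points. It uses product integrals of the Nelson--Aalen estimator with imaginary weights. The same rates hold in the high-dimensional Cox model without sparsity.
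\end{abstract}

\section{Introduction}

Piecewise constant hazards give a short description of how risk develops over time. Their change points can be chosen from the data by sequential tests \citep{Goodman}, by $\ell_0$-penalties \citep{Bouaziz} or by total variation penalties \citep{Alaya}. Our starting point is the work of \citet{RBV}, who apply the fused lasso to the increments of the Breslow estimator. For a fixed number of change points, they obtain a squared error of order $n^{-1+\xi}$ for any $\xi>0$. Their theory covers Cox models with high-dimensional covariates, provided that the covariates are observed and bounded and that the coefficient vector is estimated in $\ell_1$-norm at the rate $\sqrt{\log n/n}$.

These conditions require the relative risk of every subject to be known almost exactly. If some risk factors are unrecorded, or too numerous to be estimated, the remaining heterogeneity acts as a frailty. High-risk subjects leave the risk set early, and the Breslow estimator attributes this selection to the baseline hazard. Distinguishing selection from true duration dependence is a classical problem in demography, biostatistics and econometrics \citep{Vaupel,Lancaster}. A piecewise constant baseline combined with a frailty is a standard specification for it \citep{Meyer}.

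With an unrestricted baseline and no covariates, the problem has no solution: any frailty distribution on $(0,\infty)$ fits the data; see, e.g., \citet[Proposition 4.2]{Liu}. Most theory therefore relies on an observed regressor which affects the hazard and is independent of the frailty \citep{Elbers,Horowitz,Ridder}. Without regressors, there are results for smooth parametric baselines \citep{Heckman}, and \citet{Ishwaran} obtains polynomial rates slower than the parametric one in the Weibull case. A piecewise constant baseline offers another source of information, because selection acts continuously and cannot produce a jump. This observation is familiar from policy evaluation \citep{vdBerg}. It identifies the baseline up to scale. It does not tell us how much can be learned from $n$ observations, since many small jumps at unknown places look much like a continuous drift.

In this paper, we determine the minimax rate for this problem. To our knowledge, it was not known even for a single change point. The main findings are:
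\begin{enumerate}[label=(\roman*),leftmargin=0.95cm]
\item For a fixed number $K$ of change points, heterogeneity costs very little. The optimal squared error is of order $\log n\log\log n/n$, and neither covariates nor sparsity are needed to attain it.
\item For growing $K$, heterogeneity changes the problem. Without it, the squared error is at most of order $K\log n/n$. With it, the optimal error grows like $K^3/n$, up to logarithmic factors which we determine. Uniform consistency is possible exactly when $K^3=o(n\log n)$.
\item The optimal rate is attained adaptively in $K$ by a parsimonious estimator. With high probability, it has no more change points than the true baseline.
\end{enumerate}

Several ingredients come from earlier work. Minimizing the number of features subject to multiscale constraints is the principle of \citet{Davies} and \citet{Frick}; see \citet{Li} for risk bounds. Regression on the sum of a step function and a smooth function is studied by \citet{Pein}. Our use of Fourier statistics is inspired by work on a normal mean under mean-shift contamination \citep{Jin,Kotekal}, where a similar logarithmic gain occurs. The lower bound uses the duality between moment matching and polynomial approximation \citep{Lepski}. Two devices adapt these ideas to our problem. Complex product integrals give an exact deconvolution of counting process noise, although its distribution is unknown. An interpolation between compound Poisson priors shows that randomly placed jumps can imitate a drift.

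Section \ref{sec:model} introduces the model and Section \ref{sec:est} the estimator. The results are stated in Section \ref{sec:theory} and proved in the appendices.

\section{Model setting}\label{sec:model}

Subject $i$ has an unobserved relative risk $V_i\ge0$ with distribution $G$. Given $V_i$, the survival time $T_i^*$ has hazard $V_i\,\alpha(t)$ on the study period $[0,1]$. The baseline $\alpha$ is a right-continuous step function. We observe $T_i=T_i^*\wedge C_i$ and $\delta_i=\ind(T_i^*\le C_i)$ for $i=1,\ldots,n$, where $C_i\le1$ is a censoring time. For a parameter $\theta=(\alpha,G)$, let
\[
A_\theta(t)=\int_0^t\alpha(s)\,ds,\qquad \Phi_\theta(a)=-\log\int e^{-av}\,G(dv),\qquad \Psi_\theta=\Phi_\theta^{-1}.
\]
The cumulative hazard and the hazard of the population are
\[
H_\theta=\Phi_\theta\circ A_\theta,\qquad h_\theta(t)=\alpha(t)\,\Phi_\theta'(A_\theta(t)).
\]
Fix $\Gamma\ge4$. Let $\Theta_K$ be the set of all $\theta$ such that $\alpha$ has at most $K$ change points and both $\alpha$ and $h_\theta$ take values in $[1/\Gamma,\Gamma]$. Put $\Theta=\bigcup_K\Theta_K$. Any positive step function, together with any $G$ of finite positive mean, belongs to $\Theta$ if $\Gamma$ is large enough.

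Multiplying $\alpha$ by a constant and dividing $V_i$ by it does not change the data. The target is therefore the shape of $\alpha$, that is, the ratios $\alpha(t)/\alpha(s)$ by which the risk of an individual changes over time. We fix a window $\T=[\tau_{\min},\tau_{\max}]$ with $0<\tau_{\min}<\tau_{\max}<1$ and use the loss
\[
\ell(\tilde\alpha,\alpha)=\min_{c\in\reals}\int_\T\{\log\tilde\alpha(t)-\log\alpha(t)-c\}^2dt .
\]
Note that $\sqrt\ell$ satisfies the triangle inequality. The model has two main interpretations.

\begin{setting}\label{setA}
In the frailty model, $V_i$ summarizes unrecorded risk factors. Its distribution may be discrete or continuous, may have infinite variance, and may have an atom at zero representing cured subjects.
\end{setting}

\begin{setting}\label{setB}
In the Cox model, $V_i=\exp(\bs\beta^\top\bs W_i)$ with covariates $\bs W_i\in\reals^d$ which are observed as well. The dimension $d$ is arbitrary and $\bs\beta$ need not be sparse or estimable.
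\end{setting}

\section{Estimation strategy}\label{sec:est}

The idea is that $\Psi_\theta\circ H_\theta=A_\theta$ is piecewise linear. A candidate frailty distribution is thus plausible if its function $\Psi_\theta$ makes the Nelson--Aalen estimator look linear on most short intervals. We fix an error probability $e^{-x}$ with $\log\log n\le x\le\log n$. The increment of a function $F$ over an interval $J$ is written $F[J]$.

\textbf{Step 1.} Let $\bar N(t)=\sum_i\ind(T_i\le t,\delta_i=1)$ and $\bar Z(t)=\sum_i\ind(T_i\ge t)$. Compute the Nelson--Aalen estimator $\hat H(t)=\int_0^t d\bar N/\bar Z$.

A \emph{cell} is a dyadic interval $I=(j2^{-l},(j+1)2^{-l}]$ of length at least $(\log n)^{-2}$ contained in $\T^+=[\tau_{\min}/2,1]$. A \emph{partition} $(I,M)$ divides a cell into $M$ \emph{blocks} of equal width $w=|I|/M$, where $M$ is a power of two and $w\ge n^{-1/2}$. Its noise level is $\sigma=\sqrt{w/n}$. For a block $B=(t_0,t_2]$ with midpoint $t_1$, set
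\[
\chi_B=\ind_{(t_1,t_2]}-\ind_{(t_0,t_1]},\qquad \Delta_BF=\int\chi_B\,dF=F(t_2)-2F(t_1)+F(t_0).
\]
The departure from linearity under a candidate $\theta$ is measured by
\[
X_B(\theta)=\frac{\Delta_B(\Psi_\theta\circ\hat H)}{\Psi_\theta'(\hat H(t_0))}.
\]

\textbf{Step 2.} We need to detect a common shift of the variables $X_B(\theta)$ which is smaller than $\sigma$, although a fixed fraction of the blocks may contain change points. For $\Omega>0$, put $\omega=\Omega/\sigma$ and
\[
U_B(\omega)=\prod_{t\in B}\big\{1+\ii\omega\chi_B(t)\,d\hat H(t)\big\},
\]
where the product runs over the observed event times. This is a Kaplan--Meier product with imaginary weights. Up to a truncation, its conditional mean given the past is exactly $\exp(\ii\omega\Delta_BH)$, where $H$ is the true population cumulative hazard. The noise variance does not enter. We define
\[
Q_{I,M,\Omega}(\theta)=\frac1M\sum_B\operatorname{Re}\Big[U_B(\omega)\exp\big(\ii\omega\{X_B(\theta)-\Delta_B\hat H\}\big)\Big].
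\]

\textbf{Step 3.} Let $k_\theta(I)$ be the number of change points of $\theta$ in $I$. Call $\theta\in\Theta$ \emph{admissible} if it passes the following tests.
\begin{enumerate}[label=(T\arabic*),leftmargin=1.1cm]
\item\label{T1} For all intervals $J\subseteq[0,1]$ and all cells $I$,
\[
|\hat H[J]-H_\theta[J]|\le C_1\Big(\sqrt{\frac{|J|\log n}{n}}+\frac{\log n}{n}\Big),\qquad
|\hat H[I]-H_\theta[I]|\le C_1\sqrt{\frac{|I|\,x}{n}}.
\]
\item\label{T2} In each partition with $M\ge C_2\{k_\theta(I)+1\}$, at least half of the blocks satisfy $|X_B(\theta)|\le C_3\,\sigma\sqrt{1+x/M}$.
\item\label{T3} In each partition with $M\ge C_2\{k_\theta(I)+1\}$ and $M\ge C_4x$, we have $Q_{I,M,\Omega}(\theta)\ge1-2\eta$ for all $\Omega\in2^{\mathbb Z}$ with $(\log n)^{-2}\le\Omega^2\le c_0\log(M/x)$.
\end{enumerate}
For large $n$, \ref{T1} ensures that $X_B(\theta)$ is well defined. The constants $C_1,\ldots,C_4,c_0,\eta$ are chosen in the proof and do not depend on $K$. The estimator $\hat\theta=(\hat\alpha,\hat G)$ is an admissible parameter with the fewest change points. If there is none, we put $\hat\alpha=1$.

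\begin{remark}
Our bounds hold simultaneously for all minimizers, and a universally measurable one exists by the Jankov--von Neumann selection theorem. The estimator serves to establish what is statistically possible. We do not claim that it can be computed efficiently.
\end{remark}

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm]
\item\label{C1} The triples $(V_i,T_i^*,C_i)$ are i.i.d., and $C_i$ is independent of $(V_i,T_i^*)$.
\item\label{C2} $\pr(C_i=1)\ge p$ for a constant $p>0$.
\end{enumerate}
Throughout, $c$, $C$ and $n_0$ denote positive constants which depend only on $\Gamma$, $p$ and $\T$, as do the constants in \ref{T1}--\ref{T3}. All results assume \ref{C1}, \ref{C2} and $n\ge n_0$.

\subsection{General results}

For $K\ge1$ and $x\ge1$, define
\[
\Rate(K,x)=\varepsilon\log\frac e\varepsilon\qquad\text{with}\qquad
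\varepsilon=\min\Big\{1,\frac{K^3}{n\log(1+K/x)}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $\log\log n\le x\le\log n$, $K\ge1$ and $\theta^*=(\alpha^*,G^*)\in\Theta_K$. With probability at least $1-e^{-x}$, the estimator $\hat\alpha$ has no more change points than $\alpha^*$ and
\[
\ell(\hat\alpha,\alpha^*)\le C\,\Rate(K,x).
\]
\end{theorem}

No estimator does better, even if it knows $K$ and the censoring distribution.

\begin{theorem}\label{thm:lower}
Let $\tilde\alpha$ be any estimator and let $K\ge1$.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=0.9cm]
\item For $8\le x\le\log n$,
\[ \sup_{\theta\in\Theta_K}\pr_\theta\big(\ell(\tilde\alpha,\alpha)>c\,\Rate(K,x)\big)>e^{-x}. \]
\item If $K\le\log\log n$, then
\[ \sup_{\theta\in\Theta_K}\pr_\theta\big(\ell(\tilde\alpha,\alpha)>c\,\Rate(K,\log\log n)\big)\ge\tfrac13. \]
\end{enumerate}
\end{theorem}

Thus $\Rate(K,x)$ is the minimax rate for every $K$ and every error probability $e^{-x}$ between $1/n$ and $1/\log n$. Both $\Rate(K_n,8)$ and $\Rate(K_n,\log\log n)$ tend to zero if and only if $K_n^3=o(n\log n)$, which gives the following threshold.

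\begin{corollary}
There is an estimator whose loss tends to zero in probability, uniformly over $\Theta_{K_n}$, if and only if $K_n^3=o(n\log n)$.
\end{corollary}

We add some comments.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item For any fixed $\xi>0$,
\[
\Rate(K,\log\log n)\asymp
\begin{cases}
K^2\log n\log\log n/n & \text{if } K\le\log\log n,\\
K^3\log n/(n\log K) & \text{if } (\log\log n)^2\le K\le n^{1/3-\xi},\\
1 & \text{if } K\ge(n\log n)^{1/3}.
\end{cases}
\]
\item At the constant error probability $e^{-8}$, the two theorems show that $\Rate(K,\log\log n)$ is still the minimax rate if $K\le\log\log n$ or $K\ge(\log\log n)^2$. In between, our bounds at this level differ by a factor of order at most $\log\log\log n$. We have not closed this gap.
\item The rate can be read as follows. Put $m=\log(e/\varepsilon)$. A change of $G$ can imitate a smooth rise of the baseline, of small height $u$, over a period of length $1/m$. A staircase with $K$ steps follows this rise up to a squared $L^2$-error $u^2/(mK^2)$. This error goes unnoticed if it is below $x/n$. When $K\gg x$, additional random steps conceal it up to the larger level $K/\{n\log(K/x)\}$. Solving for $u^2$ gives $\Rate(K,x)$.
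\end{enumerate}

The estimator also finds every isolated change point which is not too small.

\begin{theorem}\label{thm:cp}
On the event of Theorem \ref{thm:upper}, the following holds for suitable constants $C',C''$. Let $\tau\in\T$ be a point at which $\log\alpha^*$ has a jump of absolute size $z\ge C''(\log n/n)^{1/3}$, and put $d_\tau=C'\log n/(nz^2)$. If $\alpha^*$ has no other change point within distance $d_\tau$ of $\tau$, then $\hat\alpha$ has a change point within this distance.
\end{theorem}

For a fixed $\alpha^*$ with change points in $\T$, the estimator therefore has exactly the right number of change points with probability tending to one, and it locates them up to $O(\log n/n)$.

\subsection{Results for Settings \ref{setA} and \ref{setB}}

The results above apply directly to Setting \ref{setA}. In Setting \ref{setB}, our estimator ignores the covariates. In high dimensions, nothing is lost by this in the minimax sense.

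\begin{prop}\label{prop:cox}
Consider Setting \ref{setB} with i.i.d.\ subjects and $C_i$ independent of $(\bs W_i,T_i^*)$. Let $G$ be the law of $\exp(\bs\beta^\top\bs W_i)$, and let $(\alpha,\bs\beta)$ range over all pairs with $(\alpha,G)\in\Theta_K$. Then Theorems \ref{thm:upper} and \ref{thm:cp} hold for every $d$ and every covariate distribution. For $d=n^3$, there is a fixed covariate distribution on $\{0,1\}^d$ under which Theorem \ref{thm:lower} holds for all estimators based on $(T_i,\delta_i,\bs W_i)_{i\le n}$.
\end{prop}

For fixed $K$, this gives a smaller error bound than that of \citet{RBV} and dispenses with their conditions on the covariates and on an estimator of $\bs\beta$. Their conditions do allow them to estimate the scale of $\alpha$ and to let the censoring depend on the covariates. Our results cover neither.

\newpage
\begin{center}{\LARGE\textbf{Technical Appendices}}\end{center}
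\appendix

\section{Proof of main results}

The lemmas stated here are proved in Appendix \ref{app:aux}. Write $\phi(k)=k^3/\log(1+k/x)$, so that $\varepsilon=\min\{1,\phi(K)/n\}$. The ratio $\phi(k)/k^2$ is increasing and lies in $[x,x+k]$, and $\phi(k)/k^3$ is decreasing. Hence
\begin{equation}\label{eq:phi}
\sqrt{\phi(k)}+\sqrt{\phi(k')}\le\sqrt{\phi(k+k')},\qquad \phi(ak)\le a^3\phi(k)\quad(a\ge1).
\end{equation}
In the bounds on the loss, we may assume that $\phi(K)<n$, and thus $K\le(n\log n)^{1/3}$. Otherwise the upper bound is trivial, since $\ell$ is bounded on $\Theta$. For the lower bound, we can then pass to the largest $K$ with $\phi(K)<n$, which has $\varepsilon\ge1/8$.

\subsection*{Proof of Theorem \ref{thm:upper}}

We start with two analytic facts. The second is in the spirit of the maximal inequality of \citet{Peetre}. It bounds an analytic function by its value at a nearby point where it varies slowly.

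\begin{lemma}\label{lem:reg}
There is a constant $r_0>0$ such that, for all $\theta\in\Theta$ and $t\in\T^+$, the functions $\Phi_\theta$ and $\Psi_\theta$ extend holomorphically to the discs of radius $r_0$ around $A_\theta(t)$ and $H_\theta(t)$, respectively. On these discs, the functions and their first two derivatives are bounded by $C$, and $|\Phi_\theta'|,|\Psi_\theta'|\ge c$.
\end{lemma}

\begin{lemma}\label{lem:loc}
Let $f$ be holomorphic and bounded by $C_0$ on the disc of radius $2d\le2$ around $a^*\in\reals$, and let $m\ge1$. Then either $|f(a^*)|\le C_0e^{-m}$, or there is a real $\bar a$ with $|\bar a-a^*|\le d/2$ such that
\[
|f(a^*)|\le\frac{C|f(\bar a)|}{1+m^2(\bar a-a^*)^2},\qquad |f'(a)|\le Cm|f(\bar a)|\quad\text{for real $a$ with }|a-\bar a|\le\frac d{4m}.
\]
Here $C$ depends only on $d$.
\end{lemma}

From now on, $\theta,\alpha,A,H,h,\Phi$ refer to the true parameter, and a superscript $\circ$ refers to a candidate. Call a block \emph{clean} if it contains no change point of $\alpha$. For a block $B$, let $a_j=A(t_j)$ and define
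\begin{gather*}
\bar X_B(\theta^\circ)=\frac{\Delta_B(\Psi^\circ\circ H)}{(\Psi^\circ)'(H(t_0))},\qquad \xi_B=\Delta_B(\hat H-H),\qquad \E_B=U_B(\omega)e^{-\ii\omega\Delta_BH},\\
\Lambda_B(a)=\{(a_2-a)-2(a_1-a)_+\}\ind_{[a_0,a_2]}(a),\qquad e_B=\frac{\Phi'(a_0)}{w^2}\int\Lambda_B .
\end{gather*}
The numbers $e_B$ are deterministic and bounded by $C$. We number the blocks of a partition from left to right.

\begin{lemma}\label{lem:event}
Let constants $\eta\in(0,1)$ and $C_5$ be given. If $C_1,C_4$ are large enough and $c_0$ is small enough, the following statements hold with probability at least $1-e^{-x}$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=0.8cm]
\item The true parameter satisfies \ref{T1}, and $\|\hat H-H\|_\infty\le C\sqrt{x/n}$.
\item In each partition, at least $3M/4$ blocks satisfy $|\xi_B|\le C\sigma\sqrt{1+x/M}$.
\item For each partition with $M\ge C_4x$ and each $\Omega$ as in \ref{T3}, we have $|\E_B|\le(M/x)^{1/8}$ for all blocks, and
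\[
\Big|\frac1M\sum_{j=1}^M(\E_{B_j}-1)\exp\big(\ii\omega\bar X_{B_j}(\theta)+\ii e_{B_j}g_j\big)\Big|\le\frac\eta2
\]
for all $g\in\reals^M$ with $|g_j|\le C_5$ and $|g_{j+1}-g_j|\le C_5/M$.
\end{enumerate}
\end{lemma}

We work on this event, and the rest of the proof is deterministic. The constants $\eta$ and $C_5$ are fixed in part (iii) below, using only the bounds of Lemmas \ref{lem:reg} and \ref{lem:loc}. We set $C_2=\max\{8,2/\eta\}$.

\emph{(i) Linearization.} Let $\theta^\circ$ satisfy \ref{T1}, so that $\|H^\circ-H\|_\infty\le C\sqrt{\log n/n}$. By Lemma \ref{lem:reg}, the function
\[
\rho=\Psi^\circ\circ\Phi
\]
is holomorphic and bounded on discs of a fixed radius around the points of $A(\T^+)$, and $c\le\rho'\le C$ on $A(\T^+)$. We aim to show that $\rho$ is nearly linear when $\theta^\circ=\hat\theta$. Since $\Psi^\circ\circ H=\rho\circ A$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
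\bar X_B(\theta^\circ)=\bar X_B(\theta)+\frac{\Phi'(a_0)}{\rho'(a_0)}\int\Lambda_B\,\rho'',\qquad \bar X_B(\theta)=\Phi'(a_0)\,\Delta_BA .
\end{equation}
On a clean block, $\bar X_B(\theta)=0$, and $\Lambda_B$ is a nonnegative tent function with integral $(\alpha(t_1)w/2)^2$.

Next consider the map
\[
(u_0,u_1,u_2)\mapsto\frac{\Psi^\circ(u_2)-2\Psi^\circ(u_1)+\Psi^\circ(u_0)}{(\Psi^\circ)'(u_0)}-(u_2-2u_1+u_0).
\]
Its gradient is bounded by $C\max_{j,l}|u_j-u_l|$. We have $H[B]\le\Gamma w$ and, by \ref{T1}, $\hat H[B]\le2\Gamma w$. So the gradient is $O(w)$ on the segment from $(H(t_j))_j$ to $(\hat H(t_j))_j$. As $w\le1/M$, we obtain
\begin{equation}\label{eq:lin}
|X_B(\theta^\circ)-\bar X_B(\theta^\circ)-\xi_B|\le Cw\sqrt{x/n}\le C\sigma\sqrt{x/M}.
\end{equation}
Thus the $B$-th term of $Q_{I,M,\Omega}(\theta^\circ)$ is $\operatorname{Re}[\E_B\exp(\ii\omega\bar X_B(\theta^\circ))]$, up to an error $C\Omega\sqrt{x/M}$ in the phase. Suppose that, in the situation of Lemma \ref{lem:event}(c),
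\begin{equation}\label{eq:phase}
\omega\bar X_{B_j}(\theta^\circ)=\omega\bar X_{B_j}(\theta)+e_{B_j}g_j+O(1/M)
\end{equation}
for some $g$ as in that lemma. Then, if $C_4$ is large enough,
\begin{equation}\label{eq:Q}
\Big|Q_{I,M,\Omega}(\theta^\circ)-\frac1M\sum_B\cos\big(\omega\bar X_B(\theta^\circ)\big)\Big|
\le\frac\eta2+C\Big(\frac Mx\Big)^{1/8}\Big(\Omega\sqrt{\frac xM}+\frac1M\Big)\le\eta .
\end{equation}

\emph{(ii) The true parameter is admissible.} If $M\ge C_2\{k_\theta(I)+1\}$, the fraction of blocks which are not clean is at most $\min\{1/8,\eta/2\}$. Hence \ref{T2} follows from \eqref{eq:lin} and Lemma \ref{lem:event}(b) for large $C_3$. Also, \eqref{eq:phase} holds with $g=0$, so \eqref{eq:Q} gives $Q_{I,M,\Omega}(\theta)\ge1-2\eta$. It follows that $\hat\alpha$ has no more change points than $\alpha$. From now on, $\theta^\circ=\hat\theta$.

\emph{(iii) A local bound on $\rho''$.} Put $m=\log(e/\varepsilon)\le1+\log n$. Fix a constant $d>0$ so small that, whenever $a^*$ is within $d$ of $A(\T)$, Lemma \ref{lem:loc} applies to $f=\rho''$ and $[a^*-d,a^*+d]\subseteq A(\T^+)$. Consider the cells whose length lies in $(\gamma/(2m),\gamma/m]$, where $\gamma\le1$ is a small constant. Number them consecutively as $I_j$, and let $k_j=k_\theta(I_j)+k_{\theta^\circ}(I_j)$. Then $\sum_jk_j\le2K$.

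Let $I_j$ meet $\T$, let $a^*\in A(I_j)$, and assume that $|\rho''(a^*)|>C_0e^{-m}$. Take $\bar a$ from Lemma \ref{lem:loc} and put $b=|\rho''(\bar a)|$. If $\gamma$ is small enough, then $\bar a\in A(I_l)$ for one of our cells $I_l$, and
\begin{equation}\label{eq:flat}
\tfrac12\le\rho''/\rho''(\bar a)\le2,\qquad|\rho'''|\le Cmb\qquad\text{on }A(I_l).
\end{equation}
We claim that
\begin{equation}\label{eq:b}
b^2\le Cm^3\phi(k_l+1)/n .
\end{equation}
Let $M$ be the smallest power of two with $M\ge C_2(k_l+1)$. Since $K\le(n\log n)^{1/3}$, the pair $(I_l,M)$ is a partition. Put $\kappa=bw^2/\sigma$. Then $b^2=\kappa^2/(nw^3)\le C\kappa^2m^3M^3/n$. By \eqref{eq:phi}, it suffices to show that
\begin{equation}\label{eq:kappa}
\kappa^2\le C/\log(1+M/x).
\end{equation}
By \eqref{eq:taylor} and \eqref{eq:flat}, there is a constant $C_6\ge1$ such that
\begin{equation}\label{eq:clean}
\kappa/C_6\le|\bar X_B(\theta^\circ)|/\sigma\le C_6\kappa\qquad\text{on clean blocks.}
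\end{equation}
We fix $\eta=\{1-\cos(1/(2C_6^2))\}/8$. At least $7/8$ of the blocks are clean, at least $3/4$ satisfy the bound in Lemma \ref{lem:event}(b), and at least $1/2$ satisfy the bound in \ref{T2}. Some block has all three properties. By \eqref{eq:lin} and \eqref{eq:clean}, $\kappa^2\le C(1+x/M)$. This proves \eqref{eq:kappa} if $M<C_4x$.

Now let $M\ge C_4x$, so that $\kappa\le C$. Choose $\Omega\in2^{\mathbb Z}$ with $1/2<C_6\kappa\Omega\le1$. Then $\Omega\ge1/\log n$. Suppose that $\Omega^2\le c_0\log(M/x)$. Let $g$ be the vector of the values of $\omega w^2(\rho''/\rho')\circ A$ at the left end points of the blocks. We have $\omega w^2b=\kappa\Omega\le1$, $mw\le1/M$ and $b\le C$. Therefore \eqref{eq:flat} shows that $g$ satisfies the conditions of Lemma \ref{lem:event}(c) for a suitable constant $C_5$, and \eqref{eq:taylor} gives \eqref{eq:phase}. By \eqref{eq:clean}, $|\omega\bar X_B(\theta^\circ)|\in[1/(2C_6^2),1]$ on clean blocks. Hence \eqref{eq:Q} yields
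\[
Q_{I_l,M,\Omega}(\theta^\circ)\le1-\tfrac78\cdot8\eta+\eta=1-6\eta,
\]
contradicting \ref{T3}. So $\Omega^2>c_0\log(M/x)$, and $\kappa\le1/\Omega$ gives \eqref{eq:kappa}. This proves \eqref{eq:b}.

Let $v_j=\int_{A(I_j)}|\rho''|$. Since $1+m^2(\bar a-a^*)^2\ge c\{1+(j-l)^2\}$, Lemma \ref{lem:loc} and \eqref{eq:b} imply
\[
v_j\le\frac{Ce^{-m}}m+C\sqrt{\frac mn}\sum_l\frac{\sqrt{\phi(k_l+1)}}{1+(j-l)^2}.
\]
There are at most $Cm$ cells. For any set $\mathcal J$ of at most $8K$ cells meeting $\T$, we split the sum according to whether $k_l=0$ and use \eqref{eq:phi} to get
\begin{equation}\label{eq:sum}
\sum_{j\in\mathcal J}v_j\le Ce^{-m}+C\sqrt{\frac mn}\Big(K\sqrt{\phi(1)}+\sum_{l:\,k_l\ge1}\sqrt{\phi(k_l)}\Big)\le C\sqrt{m\varepsilon}.
\end{equation}

\emph{(iv) The oscillation of $\rho'$.} Let $J\subseteq\T^+$ be an interval on which $\alpha^\circ/\alpha$ equals a constant $\mu_J$. Then $(\Psi^\circ\circ H^\circ)[J]=\mu_JA[J]$, while $(\Psi^\circ\circ H)[J]=\rho'(a_J)A[J]$ for some $a_J\in A(J)$. By Lemma \ref{lem:reg}, these two increments differ by at most $C|H^\circ[J]-H[J]|+C|J|\,\|H^\circ-H\|_\infty$. Thus
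\begin{equation}\label{eq:mu}
|\mu_J-\rho'(a_J)|\le C\frac{|H^\circ[J]-H[J]|}{|J|}+C\sqrt{\frac{\log n}n}.
\end{equation}
If $J$ is one of the cells $I_j$, the right-hand side is at most $C\sqrt{(mx+\log n)/n}$ by \ref{T1}.

Fix $s<t$ in $\T$. Let $\mathcal J$ consist of the cells containing $s$ and $t$, and of those cells between them which have $k_j\ge1$ or a neighbour with this property. Then $|\mathcal J|\le6K+2$. If two successive members of $\mathcal J$ are not adjacent, then $\alpha^\circ/\alpha$ has one constant value on both of them and on the stretch in between. We use \eqref{eq:mu} to cross these stretches and \eqref{eq:sum} within the members of $\mathcal J$. This gives
\[
|\rho'(A(t))-\rho'(A(s))|^2\le Cm\varepsilon+CK^2(mx+\log n)/n .
\]
Now $K^2x\le\phi(K)$. Moreover, $K^2\log n\le Cm\phi(K)$: for $K\le n^{1/4}$ we have $m\ge c\log n$, and for $K>n^{1/4}$ we have $\phi(K)/K^2\ge\log n$. Hence $\rho'\circ A$ varies by at most $C\sqrt{m\varepsilon}$ on $\T$.

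\emph{(v) The loss.} Split $\T$ into at most $2K+1$ intervals $J$ on which $\alpha^\circ/\alpha$ is constant. The left-hand side of \eqref{eq:mu} is bounded, so \eqref{eq:mu} and \ref{T1} give $|J|\,|\mu_J-\rho'(a_J)|^2\le C\log n/n$. With $\mu=\rho'(A(\tau_{\min}))$, we conclude that
\[
\int_\T(\alpha^\circ/\alpha-\mu)^2\le CK\log n/n+Cm\varepsilon\le Cm\varepsilon .
\]
Both $\alpha^\circ/\alpha$ and $\mu$ lie in $[c,C]$. Therefore $\ell(\hat\alpha,\alpha)\le Cm\varepsilon=C\Rate(K,x)$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $G_0$ be the standard exponential distribution, with Laplace transform $L_0(a)=1/(1+a)$. Under $(1,G_0)$, the survival time has density $f_0(t)=(1+t)^{-2}$ on $[0,1]$. Let $\mathcal K$ be the distribution function whose density is proportional to $(\sin y/y)^4$. The next lemma shows that $f_0$ also arises from a baseline $\rho'$ with a steep smooth rise.

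\begin{lemma}\label{lem:frailty}
There is a constant $C_*$ such that the following holds for $m\ge1$, $0<u\le e^{-C_*m}$ and $s_0\in[0,1]$. There are a probability distribution $G_1\le2G_0$ with Laplace transform $L_1$ and a smooth increasing function $\rho:[0,1]\to[0,2]$ such that $\rho(0)=0$, $L_1\circ\rho=L_0$, and
\begin{align}
|\rho'(t)-1-u\mathcal K(m(t-s_0))|&\le Cue^{-m},\label{eq:rho1}\\
|\rho''(t)|&\le Cu\{m(1+m|t-s_0|)^{-4}+e^{-m}\}.\label{eq:rho2}
\end{align}
\end{lemma}

We apply the lemma with $s_0$ in the middle third of $\T$ and
\[
m=m_0+\frac{\log(1/\varepsilon)}{4C_*},\qquad u=\gamma\sqrt{m\varepsilon}.
\]
Here $m_0$ is a large constant, and $\gamma$ is a small constant chosen afterwards. Then $u\le e^{-C_*m}$, and $u^2$ is of order $\Rate(K,x)$. The constants $c,C$ below do not depend on $m_0$ or $\gamma$. Write $\lambda=\log(1+K/x)$.

\emph{(i) Blocks.} Let $\mu(t)=1+m(1+m|t-s_0|)^{-2}$ and $K'=\max\{1,\lfloor K/4\rfloor\}$. Divide each of $[0,s_0]$ and $[s_0,1]$ into $K'$ blocks $B$ with equal values of $\int_B\mu$. Then $|B|\le\int_B\mu\le16/K$. For $s\in B=[t_-,t_+)$, define a centred unit step and a scale by
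\[
\psi_s(t)=\ind_B(t)\Big\{\ind(t\ge s)-\frac{t_+-s}{|B|}\Big\},\qquad\sigma(s)=\sqrt{K\mu(s)/n}.
\]
The squared norm $\|\psi_s\|_2^2$ is at most the distance from $s$ to the end point of $B$ nearer to $s_0$. As $\mu$ decreases away from $s_0$, this distance is at most $16/(K\mu(s))$. So
\begin{equation}\label{eq:psi}
\sqrt n\,\|\sigma(s)\psi_s\|_2\le4 .
\end{equation}
Let $\bar\alpha_0=1$, and let $\bar\alpha_1$ be the step function of the block averages of $\rho'$. Put
\[
b=\rho''/\bar\alpha_1,\qquad D=\rho'/\bar\alpha_1-1=\int_0^1b(s)\psi_s\,ds .
\]
By \eqref{eq:rho2}, $|b|\le Cum^{-1/2}\mu^{3/2}$. Together with \eqref{eq:psi}, this yields
\begin{equation}\label{eq:D}
\int_B\frac{|b|}\sigma\le\frac{C\gamma}{\sqrt\lambda},\qquad\|D\|_\infty\le\frac{Cu}K,\qquad\|D\|_2^2\le\frac{C\gamma^2K}{n\lambda}=\frac{Cu^2}{mK^2}.
\end{equation}

\emph{(ii) Two families of parameters.} Let $Y$ be a step function with $|Y|\le1/8$ and mean zero on every block. For $\nu\in\{0,1\}$, put
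\[
\alpha_{\nu,Y}=\bar\alpha_\nu(1+Y),\qquad\theta_{\nu,Y}=(\alpha_{\nu,Y},G_\nu),\qquad X=Y-\nu D .
\]
Write $\rho_0(t)=t$ and $\rho_1=\rho$. Since $\alpha_{\nu,Y}-\rho_\nu'=\bar\alpha_\nu X$, the cumulative baseline $A$ agrees with $\rho_\nu$ at the end points of all blocks, and $|A-\rho_\nu|\le C\int_B|X|$ on $B$. In particular, $\pr(T_i^*>1)=1/2$. Also, $\Phi(\rho_\nu(t))=\log(1+t)$. For small $u$, it follows that
\begin{equation}\label{eq:member}
0.8\le\alpha_{\nu,Y}\le1.2,\qquad 0.4\le\Phi'\le1.1\ \text{ on }[0,A(1)],
\end{equation}
so $\theta_{\nu,Y}\in\Theta$. The survival time has density $f=-\alpha_{\nu,Y}L_\nu'(A)\in[c,C]$ on $[0,1]$, and
\[
\frac f{f_0}=\Big(1+\frac X{1+\nu D}\Big)\frac{L_\nu'(A)}{L_\nu'(\rho_\nu)}.
\]
On $[0,A(1)]$, we have $|L_\nu'|\ge c$ and $|L_\nu''|\le4$. Hence
\begin{equation}\label{eq:f}
\Big|\frac f{f_0}-1-X\Big|\le C\Big(|DX|+\int_B|X|\Big)\ \text{ on }B,\qquad\Big\|\frac f{f_0}-1-X\Big\|_2\le\frac CK\|X\|_2 .
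\end{equation}

By \eqref{eq:rho1}, $\ell(\rho',1)\ge cu^2$ when $m_0$ is large. Increasing $m_0$ and using \eqref{eq:D}, we find a constant $c_1>0$ such that
\[
\ell(\alpha_{0,Y},\alpha_{1,Y'})^{1/2}\ge3c_1u\qquad\text{whenever }\|Y\|_2,\|Y'\|_2\le c_1u .
\]
An estimator thus defines a test for $\nu$: decide for $\nu=0$ if $\ell(\tilde\alpha,\alpha_{0,Y})\le c_1^2u^2$ for some such $Y$. If the test errs under a parameter with $\|Y\|_2\le c_1u$, the loss exceeds $c_1^2u^2$.

Let $\Poi[f]$ be the law of a Poisson process on $[0,1]$ with intensity $2nf$. Given such a process, add an independent Poisson$(n)$ number of subjects who survive time $1$, shuffle, and censor. This produces a Poisson$(2n)$ number of i.i.d.\ observations, of which there are at least $n$ except with probability $e^{-cn}$. For statement (i) of the theorem, it therefore suffices to show the following. \emph{In the Poisson experiment, every randomized test errs with probability at least $3e^{-x}$ under some $\theta_{\nu,Y}\in\Theta_K$ with $\|Y\|_2\le c_1u$.} We shall use the identity
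\begin{equation}\label{eq:second}
\int\frac{d\Poi[f]}{d\Poi[g]}\frac{d\Poi[\tilde f]}{d\Poi[g]}\,d\Poi[g]=\exp\Big(2n\int\frac{(f-g)(\tilde f-g)}g\Big).
\end{equation}
By the Cauchy--Schwarz inequality, it implies for every statistic $0\le\Xi\le1$ that
\begin{equation}\label{eq:change}
\int\Xi\,d\Poi[g]\ge\Big(\int\Xi\,d\Poi[f]\Big)^2\exp\Big(-2n\int\frac{(f-g)^2}g\Big).
\end{equation}

\emph{(iii) Many change points.} Let $K>K_0x$, where the constant $K_0\ge1$ is chosen after $\gamma$. Put $r=\lceil\log_2(1+K/x)\rceil+3\le C\lambda$ and $z_0=c_2\sqrt r$, with a small absolute constant $c_2$. Bernstein's inequality states that $|P'(0)|\le(r/z_0)\max_{[-z_0,z_0]}|P|$ for polynomials $P$ of degree at most $r$ \citep[Chapter 4]{DL}. By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi$ on $[-z_0,z_0]$ such that
\begin{equation}\label{eq:pi}
\|\pi\|\le\sqrt r/c_2,\qquad\int P\,d\pi=P'(0)\quad\text{if }\deg P\le r .
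\end{equation}
For a block $B$, take the Jordan decomposition
\[
\frac{b(s)}{\sigma(s)}\,ds\,\pi(dz)=\Pi_1-\Pi_0\qquad\text{on }B\times[-z_0,z_0].
\]
By \eqref{eq:D} and \eqref{eq:pi}, $\Pi_0$ and $\Pi_1$ have the same total mass, which is at most $C\gamma$. We now define a prior for each $\nu$. Independently on each block, draw a Poisson process $\{(s_l,z_l)\}_{l\ge1}$ with intensity $\Pi_\nu$, conditioned to have at most $r$ points, and set
\begin{equation}\label{eq:Y}
Y=\sum_lz_l\,\sigma(s_l)\,\psi_{s_l}\qquad\text{on }B .
\end{equation}
For large $n$, we have $(r+1)z_0\|\sigma\|_\infty\le1/8$, because $K\le(n\log n)^{1/3}$. We may also assume that $|D|\le1/8$.

\begin{lemma}\label{lem:tv}
If $\gamma$ is small enough, the two prior mixtures of $\Poi[f_0(1+Y-\nu D)]$, $\nu=0,1$, have total variation distance at most $2^{-r}$ when restricted to any one block.
\end{lemma}

The full mixtures are products over at most $K/2$ blocks. The integral of the minimum of their densities is therefore at least
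\[
(1-2^{-r})^{K/2}\ge\exp(-K2^{-r})\ge e^{-x/8}.
\]
So any test has average error at least $e^{-x/8}/2$ under one of the priors. The total number of points is stochastically dominated by a Poisson$(C\gamma K)$ variable. For small $\gamma$, it exceeds $K/2$ with probability at most $e^{-K}\le e^{-x}$. Hence there are $\nu$ and $Y$, with at most $K/2$ points in total and at most $r$ per block, such that the test errs with probability at least $e^{-x/8}/4$ under $\Poi[f_0(1+X)]$.

For this choice, $\theta_{\nu,Y}\in\Theta_K$. By \eqref{eq:psi} and \eqref{eq:D}, both $n\|Y\|_2^2$ and $n\|X\|_2^2$ are at most $CKr^3$. Since $r\le C\log K$, we can choose $K_0$ so large that, by \eqref{eq:f},
\[
\frac{\|Y\|_2^2}{u^2}\le\frac{Cr^4}{\gamma^2K^2}\le c_1^2,\qquad 2n\int\frac{\{f-f_0(1+X)\}^2}f\le\frac{Cr^3}K\le1 .
\]
By \eqref{eq:change}, the error probability under $\theta_{\nu,Y}$ is at least $e^{-x/4-1}/16$. This is at least $3e^{-x}$ for $x\ge8$.

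\emph{(iv) Few change points.} Let $K\le K_0x$ and take $Y=0$. The baseline $\bar\alpha_1$ has at most $2K'-1\le K$ change points. Now $K/\lambda\le(1+K_0)x$. We use a smaller $\gamma$ in this case, so that by \eqref{eq:D} and \eqref{eq:f} the density $f$ of $\theta_{1,0}$ satisfies
\begin{equation}\label{eq:few}
2n\int\frac{(f-f_0)^2}{f\wedge f_0}\le\frac{C\gamma^2K}\lambda\le\frac x4 .
\end{equation}
By \eqref{eq:change}, a test which errs with probability below $1/2$ under $\theta_{0,0}$ errs with probability at least $e^{-x/4}/4\ge3e^{-x}$ under $\theta_{1,0}$. This completes the proof of statement (i).

\emph{(v) An unknown location.} For statement (ii), let $x=\log\log n\ge K$. Then $m$ is of order $\log n$. Carry out the construction of part (iv) for $N=\lfloor\sqrt m\rfloor$ equally spaced centres $s_1,\ldots,s_N$ in the middle third of $\T$. This gives functions $D_j$ and densities $f_j$.

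By \eqref{eq:rho1}, $|\rho'(t)-1-u\ind(t>s_j)|$ is bounded by a decreasing function of $|t-s_j|$ whose integral over $[0,1]$ is at most $Cu/m$. The value of this majorant at $t$, and its average over the block containing $t$, are both at most $Cu/(m|t-s_j|)$. Hence $|D_j(t)|\le Cu/(m|t-s_j|)$ and $\int|D_j|\le Cu/m$. By \eqref{eq:f},
\[
|f_j(t)-f_0(t)|\le\frac{Cu}{m|t-s_j|}.
\]
For $j\ne l$, each $t$ is at distance at least $c/\sqrt m$ from $s_j$ or from $s_l$. The Cauchy--Schwarz inequality, \eqref{eq:few} and $nu^2\le Cmx^3$ give
\[
n\int|f_j-f_0|\,|f_l-f_0|\le C\sqrt x\,\big(nu^2m^{-3/2}\big)^{1/2}\le Cx^2m^{-1/4}=o(1).
\]
By \eqref{eq:second} and \eqref{eq:few}, the $\chi^2$-divergence of $N^{-1}\sum_j\Poi[f_j]$ from $\Poi[f_0]$ is at most $(\log n)^{1/4}/N+o(1)=o(1)$. Consider the test which decides for $f_0$ if $\ell(\tilde\alpha,1)\le c_1^2u^2$. It errs with probability at least $1/2-o(1)$ under one of the $N+1$ parameters, and statement (ii) follows. \qed

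\subsection*{Proof of Theorem \ref{thm:cp}}

Write $d=d_\tau$ and $B=(\tau-d,\tau+d]$, which is contained in $\T^+$ for large $n$. By Lemma \ref{lem:reg}, $\Phi_\theta'\circ A_\theta$ is Lipschitz and bounded away from zero on $\T^+$, uniformly in $\theta$. So $|\Delta_BH_{\theta^*}|\ge czd-Cd^2$. If $\hat\alpha$ is constant on $B$, then $|\Delta_BH_{\hat\theta}|\le Cd^2$. Both parameters satisfy \ref{T1}, and $d\ge\log n/n$ for large $C'$ because $z\le2\log\Gamma$. Therefore
\[
czd\le Cd^2+C\sqrt{d\log n/n}\le Czd\,\big\{C'/(C'')^3+1/\sqrt{C'}\big\}.
\]
This is impossible if we choose first $C'$ and then $C''$ large enough. \qed

\subsection*{Proof of Proposition \ref{prop:cox}}

The first claim holds because \ref{C1} is satisfied with $V_i=\exp(\bs\beta^\top\bs W_i)$. For the second, let $\bs W_i$ be uniform on the $d=n^3$ unit vectors. For any parameter $(\alpha,G_\nu)$ used in the proof of Theorem \ref{thm:lower}, draw $e^{\beta_1},\ldots,e^{\beta_d}$ independently from $G_\nu$. Except with probability $1/(2n)$, the $\bs W_i$ are distinct. Given distinct covariates, and after averaging over $\bs\beta$, the survival data are an i.i.d.\ sample from $(\alpha,G_\nu)$. The covariates then act only as an external randomization.

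The law $G$ of $\exp(\bs\beta^\top\bs W_i)$ is the empirical distribution of the $e^{\beta_j}$. Its function $\Phi'$ is nonincreasing and is a ratio of two sample means. By Chebyshev's inequality, its values at $0$ and $A(1)$ are within one percent of those for $G_\nu$, except with probability $C/d$. In that case, $(\alpha,G)\in\Theta_K$ by \eqref{eq:member}. The lower bounds $3e^{-x}-e^{-cn}$ and $1/2-o(1)$ on the error probabilities thus decrease by at most $1/(2n)+C/d$. Since $e^{-x}\ge1/n$, the claim follows. \qed

\section{Proof of auxiliary results}\label{app:aux}

\subsection*{Proof of Lemma \ref{lem:reg}}

The Laplace transform $L$ of $G$ is holomorphic and bounded by $1$ on the right half-plane. At $a=A_\theta(t)\ge\tau_{\min}/(2\Gamma)$, we have $L(a)\ge e^{-\Gamma}$. By Cauchy's estimate, $|L-L(a)|\le e^{-\Gamma}/2$ on a disc of fixed radius around $a$. So $\Phi_\theta=-\log L$ is holomorphic and bounded there. Moreover, $\Phi_\theta'(a)=h_\theta(t)/\alpha(t)\ge\Gamma^{-2}$. On a smaller disc of fixed radius, $|\Phi_\theta'-\Phi_\theta'(a)|\le\Phi_\theta'(a)/2$. There $\Phi_\theta$ is injective, and by Rouch\'e's theorem its image contains a disc of fixed radius around $H_\theta(t)$. The remaining bounds follow from Cauchy's estimates after shrinking the discs. \qed

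\subsection*{Proof of Lemma \ref{lem:loc}}

Let $a^*=0$. The entire function
\[
W(z)=\frac{6(z-\sin z)}{z^3}=3\int_0^1(1-s)^2\cos(sz)\,ds
\]
satisfies $W(0)=1$ and $|W(z)|\le e^{|\operatorname{Im}z|}$. On the real line, $W(y)\asymp(1+y^2)^{-1}$ and $|W'|\le CW$. Put $v(z)=W(mz)\exp(-8mz^2/d^2)$ and $F=fv$. Consider the rectangle $|\operatorname{Re}z|\le d$, $|\operatorname{Im}z|\le d/2$. On it, $|F|\le C_0e^{3m}$. On its vertical sides, and at its real points with $|z|\ge d/2$, we have $|F|\le C_0e^{-m}$.

Let $S=\max_{[-d,d]}|F|\ge|f(0)|$. If $S\le C_0e^{-m}$, we are done. Otherwise the maximum is attained at some $|\bar a|\le d/2$, and $|f(0)|\le|f(\bar a)|v(\bar a)$ gives the first inequality. Apply the maximum principle to $F(z)e^{\pm8\ii mz/d}$ on the upper and lower halves of the rectangle. It gives $|F(z)|\le Se^{8m|\operatorname{Im}z|/d}$. By Cauchy's estimate, $|F'(a)|\le CmS$ for real $a$ with $|a-\bar a|\le d/(4m)$. Since $|v'|\le Cmv$ on $[-d,d]$, we get $|f'(a)|\le CmS/v(\bar a)=Cm|f(\bar a)|$ for these $a$. \qed

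\subsection*{Proof of Lemma \ref{lem:event}}

Put $q=pe^{-\Gamma}/2$. Except with probability $e^{-cn}$, we have $\bar Z\ge qn$ on $[0,1]$. By \ref{C1}, $\bar N$ has intensity $\bar Zh$ in the observed filtration $\{\mathcal F_t\}$ \citep[Chapter III]{ABGK}. On the event just named, $\hat H-H$ therefore coincides with the martingale
\[
\mathbb M(t)=\int_0^t\frac{\ind(\bar Z\ge qn)}{\bar Z}\,(d\bar N-\bar Zh\,ds).
\]
A martingale starting at zero, with jumps bounded by $a$ and predictable variation bounded by $v$, exceeds $z$ in absolute value at some time with probability at most $2\exp(-z^2/\{2(v+az)\})$ \citep[Lemma 2.1]{vdG}. Hence, for a deterministic function $|g|\le1$ supported on an interval $J$,
\begin{equation}\label{eq:bern}
\pr\Big(\sup_t\Big|\int_0^tg\,d\mathbb M\Big|>C\Big\{\sqrt{\frac{|J|y}n}+\frac yn\Big\}\Big)\le2e^{-y}.
\end{equation}
The numbers of cells, of partitions and of triples $(I,M,\Omega)$ are each at most $2(\log n)^4\le2e^{4x}$.

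(a) Apply \eqref{eq:bern} with $y=5\log n$ to all intervals with end points in $n^{-1}\mathbb Z$. The bound extends to all intervals, because $\hat H$ is monotone and $H$ is Lipschitz. Then apply \eqref{eq:bern} with $y=7x$ to all cells and to $[0,1]$.

(b) Apply \eqref{eq:bern} with $y=M+7x$ to the $2^M$ functions $\sum_B\pm\chi_B$. Since $nw\ge\sqrt n$, this gives $\sum_B|\xi_B|\le CM\sigma\sqrt{1+x/M}$. The claim follows from Markov's inequality.

(c) For $B=(t_0,t_2]$, let $\tilde\E_B$ be the value at $t_2$ of the stochastic exponential of
\[
\ii\omega\int_0^{\cdot}\chi_B(t)\,\ind\{\bar N(t-)-\bar N(t_0)\le2\Gamma nw\}\,d\mathbb M(t).
\]
It is the product of a factor of modulus one and at most $2\Gamma nw+1$ factors of the form $1\pm\ii\omega/\bar Z$ with $\bar Z\ge qn$. With $c_0\le q^2/(12\Gamma)$, we get
\[
|\tilde\E_B|\le\exp\{3\Gamma\Omega^2/(2q^2)\}\le E:=(M/x)^{1/8}.
\]
The same bound holds at all earlier times. The stochastic exponential is thus a bounded martingale, and $\ex[\tilde\E_B\mid\mathcal F_{t_0}]=1$. If $\bar Z\ge qn$ and (a) holds, then $\bar N[B]\le n\hat H[B]\le2\Gamma nw$, so $\tilde\E_B=\E_B$.

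For fixed $g$, the summands in (c), with $\tilde\E_B$ in place of $\E_B$, are martingale differences bounded by $2E$. By the Azuma--Hoeffding inequality, their average exceeds $\eta/4$ in modulus with probability at most
\[
4\exp(-c\eta^2M/E^2)=4\exp(-c\eta^2xE^6).
\]
The permitted vectors $g$ are restrictions of bounded Lipschitz functions to a grid. They have a net of mesh $c\eta/E$ in the maximum norm with at most $\exp(CE/\eta)$ elements. Passing to the net changes the average by at most $\eta/4$. As $E\ge C_4^{1/8}$, the union bound over the net is at most $4e^{-7x}$ for large $C_4$.

The exceptional probabilities add up to at most $Ce^{-3x}+e^{-cn}\le e^{-x}$. \qed

\subsection*{Proof of Lemma \ref{lem:frailty}}

Let $R(a)=\int_0^a\mathcal K(m(s-s_0))\,ds$ and $\zeta_*(a)=a-uR(a)$. The function $R$ is entire and bounded by $e^{Cm}$ within distance $1/2$ of $[0,2]$. Substitute $y=2/(2+a)$, which maps $[0,2]$ onto $[1/2,1]$. For large $C_*$, the function
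\[
g(y)=\frac{L_0(\zeta_*(a))-L_0(a)}{y(1-y)}
\]
is holomorphic and bounded by $ue^{Cm}$ on a fixed complex neighbourhood of $[1/2,1]$. The singularity at $y=1$ is removable because $R(0)=0$. The Chebyshev coefficients of such a function decay geometrically, at a rate determined by the neighbourhood \citep[Chapter 7]{DL}. Truncating the expansion gives a real polynomial $P$ of degree at most $Cm$ with $\|P-g\|_{C^2[1/2,1]}\le ue^{-m}$.

Write $y(1-y)P(y)=\sum_{j\ge1}p_jy^j$. Then $\sum_jp_j=0$. The coefficients of a polynomial of degree $k$ are at most $C^k$ times its maximum modulus on $[1/2,1]$. Hence $|p_j|\le ue^{Cm}$, and $p_j=0$ for $j>Cm$. For large $C_*$, this implies $|p_j|\le2^{-j}$ for all $j$.

Now $y^j$ is the Laplace transform of the gamma distribution $\mathrm{Ga}(j,2)$ with shape $j$ and rate $2$, and $L_0=\sum_{j\ge1}2^{-j}y^j$. Therefore
\[
G_1=\sum_{j\ge1}(2^{-j}+p_j)\,\mathrm{Ga}(j,2)
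\]
is a probability distribution with $G_1\le2G_0$ and $\|L_1-L_0\circ\zeta_*\|_{C^2[0,2]}\le Cue^{-m}$. The function $\zeta=1/L_1-1$ satisfies $\zeta(0)=0$ and $\|\zeta-\zeta_*\|_{C^2[0,2]}\le Cue^{-m}$. Let $\rho$ be its inverse on $[0,1]$. Then $L_1\circ\rho=L_0$ and $|\rho(t)-t|\le Cu$. Finally, $\rho'=1/\zeta'(\rho)$ and $\rho''=-\zeta''(\rho)(\rho')^3$. Together with $mu\le e^{-m}$, these identities give \eqref{eq:rho1} and \eqref{eq:rho2}. \qed

\subsection*{Proof of Lemma \ref{lem:tv}}

All processes are restricted to the block $B$. Fix a statistic $0\le\Xi\le1$. Let $\vartheta:\reals\to[-1/2,1/2]$ be a smooth function with bounded derivatives which equals the identity on $[-1/4,1/4]$. For bounded functions $X$, put
\[
F(X)=\int\Xi\,d\Poi[f_0(1+\vartheta\circ X)].
\]
Differentiating the Poisson likelihood shows that the derivative $\partial_gF(X)$ in a bounded direction $g$ is a linear functional of $g$, with $|\partial_gF(X)|\le C\sqrt n\|g\|_2$.

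For $v\in[0,1]$, construct $Y_v$ by \eqref{eq:Y} from an unconditioned Poisson process with intensity $(1-v)\Pi_0+v\Pi_1$. Put $X_v=Y_v-vD$ and $F_s(z)=F(X_v+z\sigma(s)\psi_s)$. Expand $\ex F(X_v)$ according to the number of points and differentiate term by term. This is the usual perturbation formula for Poisson processes \citep{Molchanov}. As the total intensity does not depend on $v$, it gives
\begin{align}
\frac d{dv}\ex F(X_v)&=\ex\Big[\int F_s(z)\,(\Pi_1-\Pi_0)(ds,dz)-\partial_DF(X_v)\Big]\nonumber\\
&=\int_B\frac{b(s)}{\sigma(s)}\,\ex\Big[\int F_s\,d\pi-F_s'(0)\Big]ds.\label{eq:interp}
\end{align}
The second equality uses $D=\int b(s)\psi_s\,ds$.

Suppose that $Y_v$ has at most $r$ points, and write $g=\sigma(s)\psi_s$. Then $|X_v+zg|\le1/4$ for $z\in[-z_0,z_0]$. For these $z$,
\[
F_s(z)=\int\Xi\,\exp\Big(-2nz\int f_0g\Big)\prod_t\Big(1+\frac{zg(t)}{1+X_v(t)}\Big)\,d\Poi[f_0(1+X_v)],
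\]
where the product runs over the observed points. The right-hand side is an entire function of $z$. By the Cauchy--Schwarz inequality and \eqref{eq:psi}, its modulus is at most
\[
\exp\Big(n|z|^2\int\frac{f_0g^2}{1+X_v}\Big)\le\exp(22|z|^2).
\]
Apply Cauchy's estimates on the circle $|z|=4z_0$. On $[-z_0,z_0]$, the function differs from its Taylor polynomial of degree $r$ by at most $4^{-r}\exp(352c_2^2r)$. We fix $c_2$ so that this is at most $2^{-r}$. By \eqref{eq:pi}, the last bracket in \eqref{eq:interp} is then at most $C\sqrt r\,2^{-r}$ in absolute value.

More than $r$ points occur with probability at most $(C\gamma)^{r+1}\le2^{-r}$. On this event, the bracket is at most $\|\pi\|+C\le C\sqrt r$ in absolute value. Using \eqref{eq:D} and $r\le C\lambda$, we integrate \eqref{eq:interp} over $v$ and obtain
\[
|\ex F(X_1)-\ex F(X_0)|\le C\gamma\,2^{-r}.
\]
Conditioning on at most $r$ points changes each expectation by at most $(C\gamma)^{r+1}$, and after this conditioning $\vartheta$ has no effect. For small $\gamma$, the two mixture expectations of $\Xi$ thus differ by at most $2^{-r}$. \qed

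\end{document}
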